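# Smaller Programs for Learning Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex regression, difference of convex (DC) regression and Bregman divergence learning all optimize over one polyhedral cone, usually written with an inequality for every pair of the $n$ samples. We ask whether quadratically many constraints are necessary when auxiliary variables are allowed. For covariates drawn from a bounded density on a cube of fixed dimension $d$, they are not. We give an explicit, exact formulation with $O(n^{2-1/d})$ variables and inequalities, which preserves the estimator for every loss and penalty. For the same covariates, every linear or second-order cone formulation needs $\Omega(n^{2-2/d}/\log^3 n)$ constraints, so the optimal exponent is $2-\Theta(1/d)$. For arbitrary covariates the answer is $\Theta(n^2)$ already in dimension three, even if only the fitted values are represented.

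## 1. Introduction

In several learning problems the unknown is a convex function. It may be a regression function, one half of a DC model, or the generator of a Bregman divergence. Siahkamari et al. (2022) treat all three with one ADMM scheme, which is possible because the problems share a feasible set. Given covariates $X=(x_1,\dots,x_n)$ in $\mathbb R^d$, attach to each a value $\hat y_i$ and a slope $a_i$, and put

$$
\ell_i(x)=\hat y_i+\langle a_i,x-x_i\rangle,\qquad s_{ij}=\hat y_j-\ell_i(x_j).
$$

These are values and subgradients of a convex function exactly when they belong to

$$
\mathcal K(X)=\{(\hat y,a): s_{ij}\ge0\ \text{ for all } i\ne j\}. \tag{1}
$$

One such function is $\max_i\ell_i$.

The $n(n-1)$ inequalities in (1) are the main obstacle to scaling. ADMM, for instance, updates a slack and a multiplier for each of them in every iteration. However, a polyhedron with many facets can be the projection of one with few. For isotonic regression in fixed dimension, auxiliary variables reduce quadratically many order constraints to $n\,\mathrm{polylog}\,n$ (Stout, 2015).

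Our goal is to determine what auxiliary variables can do for convexity. We prove the following bounds on the number of constraints in an exact formulation, for fixed $d\ge3$.

| Covariates | Lower bound | Upper bound |
|---|---|---|
| i.i.d., bounded density on a cube | $\Omega(n^{2-2/d}/\log^3n)$ (Theorem 2) | $O(n^{2-1/d})$ (Theorem 1) |
| worst case | $\Omega(n^2)$ (Theorem 3) | $n(n-1)$, by (1) |

The upper bound also holds in the plane, where it is $O(n^{3/2})$.

The main observation concerns segments that pass close to a common point. Either a convex function is affine near that point, or it bends substantially along every such segment whose direction is far from one particular hyperplane. Only the remaining directions need a fine test of convexity. Many directions can therefore share one block of inequalities, although we do not know in advance which of them will need it.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The dimension is fixed. Constants $C,c>0$ and implied constants depend only on $d$ and on the density bound $\Lambda$.

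### 1.1 Connections to Existing Methodologies

The solvers of Mazumder et al. (2019) and Siahkamari et al. (2022) keep all of (1). Chen and Mazumder (2020) and Bertsimas and Mundru (2021) generate constraints as needed, so their working sets depend on the responses. On planar grids, Mirebeau (2016) shows that the cone of fitted values has order $n^2$ facets and searches adaptively through smaller subcones.

The closest result is due to Senapati and Blanchet (2026). They retain $\tilde O(n^{2-1/(2d-1)})$ constraints, or $\tilde O(n^{2-1/(d+2)})$ for a strongly convex regression function, and preserve the statistical rate of the full estimator for $d>4$. Our formulation has asymptotically fewer constraints than either count and preserves the feasible set itself. Its rows are denser, which we address in Corollary 1. We know of no earlier exact subquadratic formulation, or superlinear lower bound allowing auxiliary variables, for $d\ge2$.

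Our tools come from the theory of extended formulations. The idea of reusing an inequality in distant places, with large slacks absorbing the interference, is from work on low-dimensional polytopes by Shitov (2014) and Kwan, Sauermann and Zhao (2022). We adapt it to a cone of dimension $n(d+1)$. Our lower bounds use the rectangle method of Yannakakis (1991); see also Fiorini et al. (2013). The extension to second-order cones uses their simple face structure, as in Fawzi (2019).

## 2. Convex Regression with Lasso Penalty

For convex $f$, let $\|f\|=\sum_{l}\sup_x|\partial_lf(x)|$, where the supremum includes all subgradients. The estimator of Siahkamari et al. (2022) solves

$$
\min_{(\hat y,a)\in\mathcal K(X)}\ \frac1n\sum_i(\hat y_i-y_i)^2+\lambda\sum_{l=1}^d\max_i|a_{i,l}|. \tag{2}
$$

A reformulation might eliminate the slopes, so we also consider

$$
\mathcal V(X)=\{(f(x_i))_i: f\text{ convex}\},\qquad
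\mathcal V_1(X)=\{(f(x_i))_i: f\text{ convex},\ \|f\|\le1\}.
$$

A *formulation of size $r$* of a set $Q$ is a representation

$$
Q=\{\pi(\zeta):\ \zeta\in\mathcal A,\ \ \varphi_k(\zeta)\in\mathcal L_k\text{ for }k\in[r]\}. \tag{3}
$$

Here $\mathcal A$ is an affine space of any finite dimension, and $\pi,\varphi_k$ are affine maps. The formulation is *linear* if every $\mathcal L_k$ is $[0,\infty)$. It is *conic* if each $\mathcal L_k$ is $[0,\infty)$ or a second-order cone of any dimension. Taking affine images, preimages or sections does not increase the size.

### 2.1 Formulation

Let $d\ge2$ and $X\subset[0,1]^d$. Rescale the covariates so that they lie in $[0,M]^d$, where $M=n^{1/d}$.

#### 2.1.1 Tubes and buckets

An *orientation* is a choice of a coordinate axis and a sign. After permuting and reflecting the cube, write $x=(x_1,x')$ with the chosen direction first. A *hub* consists of an orientation, a scale $R\in\{1,2,4,\dots\}$ with $R\le M$, and a point

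$$
z\in(R\mathbb Z\times\mathbb Z^{d-1})\cap[0,M+1]^d.
$$

A *tube* $p$ is a hub together with a direction $u\in(R^{-1}\mathbb Z)^{d-1}\cap[-1,1]^{d-1}$. Its coordinates are $\tau=x_1-z_1$ and $\xi=x'-z'-\tau u$. Its two ends are

$$
A_p=\{-2R\le\tau\le-R,\ \|\xi\|_\infty\le3\},\qquad
B_p=\{R\le\tau\le5R,\ \|\xi\|_\infty\le3\}.
$$

Let $I_p=\{i:x_i\in A_p\}$ and $J_p=\{j:x_j\in B_p\}$. Discard $p$ if either set is empty.

For $l\in[d-1]$, two tubes of the same hub lie in the same *$l$-bucket* if their directions agree outside coordinate $l$ and their integers $Ru_l$ are congruent modulo $1280d$. Write $\beta_l(p)$ for the $l$-bucket of $p$.

#### 2.1.2 First block: local constraints

Each tube has a variable affine function $\alpha_p$. For each $l\in[d-1]$ it also has a scalar $w^{p,l}$, scalars $\theta_j^{p,l}$ for $j\in J_p$, and affine functions $\ell_i^{p,l}$ for $i\in I_p$. Abbreviate

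$$
m_p=2\sum_l\ \sum_{p'\in\beta_l(p)\setminus\{p\}}w^{p',l}.
$$

For all $i\in I_p$, $j\in J_p$ and $l$, we impose

$$
\theta_j^{p,l}\le w^{p,l},\qquad \ell_i^{p,l}\ge-w^{p,l}\ \text{ on }B_p, \tag{4}
$$

$$
\hat y_j\ge\alpha_p(x_j)+\sum_l\theta_j^{p,l}+m_p,\qquad
\ell_i\le\alpha_p+\sum_l\ell_i^{p,l}\ \text{ on }B_p. \tag{5}
$$

An inequality on $B_p$ is imposed at its $2^d$ vertices. This block therefore has $O(|I_p|+|J_p|)$ variables and inequalities per tube.

#### 2.1.3 Second block: shared constraints

For an $l$-bucket $\beta$, let $N$ be the largest size of a set $I_p$ or $J_p$ with $p\in\beta$. List the elements of $I_p$ as $i(p,1),\dots,i(p,N)$, repeating some if necessary. List $J_p$ as $j(p,1),\dots,j(p,N)$ in the same way. We impose

$$
\sum_{p\in\beta}\Big(\theta^{p,l}_{j(p,b')}-\ell^{p,l}_{i(p,b)}\big(x_{j(p,b')}\big)\Big)\ge0
\qquad\text{for all }b,b'\in[N]. \tag{6}
$$

Thus an entire bucket uses $N^2$ inequalities.

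**Algorithm 1 (Building the formulation).**

1. Keep $s_{ij}\ge0$ for the pairs with $\|x_i-x_j\|_\infty<3$.
2. Add (4) and (5) for every tube.
3. Add (6) for every bucket.

### 2.2 Analysis

**Theorem 1.** *Let $d\ge2$. For every $X\subset[0,1]^d$, the system produced by Algorithm 1 projects exactly onto $\mathcal K(X)$. If the covariates are i.i.d. with density at most $\Lambda$, then with probability at least $1-1/n$ it has $O(n^{2-1/d})$ variables and inequalities. For deterministic covariates with at most $\nu$ points in any cube of side $n^{-1/d}$, the bound is $O(\nu^2n^{2-1/d})$.*

The penalty in (2) needs only $2nd$ further inequalities. Hence the estimator is the exact solution of a quadratic program of subquadratic size whose constraints do not depend on the responses. The constraints are also cheaper to evaluate, because each block (6) is a matrix product.

**Corollary 1.** *Suppose $N\times N$ matrices can be multiplied by a bilinear algorithm in $O(N^\omega)$ operations, where $2\le\omega<3$. On the event in Theorem 1, the constraint matrix and its transpose can be applied to a vector in $O(n^{2-(3-\omega)/d})$ operations.*

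The saving in the exponent must be of order $1/d$.

**Theorem 2.** *Let $d\ge3$, and let the covariates be i.i.d. with density at most $\Lambda$ on $[0,1]^d$. For $n\ge C$, with probability at least $1-1/n$, every conic formulation of $\mathcal K(X)$ has size at least $c\,n^{2-2/d}/\log^3n$.*

Without assumptions on the covariates, the textbook program is optimal up to a constant factor.

**Theorem 3.** *Let $d\ge3$, $n\ge22$ and $m=\lfloor(n-12)/5\rfloor$. There is an explicit set $X$ of $n$ points in $\mathbb R^d$ with the following properties.*

1. *Every linear formulation of $\mathcal K(X)$, $\mathcal V(X)$ or $\mathcal V_1(X)$ has size at least $m^2$. Every conic formulation has size at least $m^2/4$.*
2. *Let $S$ be $\mathcal V(X)$ or $\mathcal V_1(X)$. If $S\subset Q\subset S+[-n^{-18},n^{-18}]^n$, then every linear formulation of $Q$ has size at least $m^2-1$.*

The main difficulty is in Theorem 2, where we must rule out every way of sharing a constraint. We show that heavy sharing forces many disjoint pairs of sample points into a very small set, and that this set has a short description. A random sample contains no such configuration. All proofs are in the Appendix.

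## 3. Approximating a Bregman Divergence

The slack $s_{ij}$ is the Bregman divergence $D_f(x_j,x_i)$, computed with the subgradient $a_i$. Let $\mathcal D(X)$ be the set of all matrices $(s_{ij})$ that arise from convex functions.

**Corollary 2.** *For random covariates as in Theorem 2, with probability at least $1-2/n$, the least size of a linear or conic formulation of $\mathcal D(X)$ lies between $c\,n^{2-2/d}/\log^3n$ and $Cn^{2-1/d}$. For worst-case covariates and $d\ge3$, it is $\Theta(n^2)$.*

*Proof.* The linear map $(\hat y,a)\mapsto(s_{ij})$ sends $\mathcal K(X)$ onto $\mathcal D(X)$, and the preimage of $\mathcal D(X)$ is $\mathcal K(X)$. The two sets therefore have the same least size. ∎

In particular, for such random covariates, learning a divergence with hinge losses on $T$ supervised pairs or triplets is a linear program with $O(T+n^{2-1/d})$ constraints.

## 4. Difference of Convex (DC) Regression

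The DC program of Siahkamari et al. (2022) optimizes over two copies of $\mathcal K(X)$, so Theorem 1 applies directly. A lower bound needs a separate argument, because DC functions interpolate arbitrary values. The relevant set is the unit ball of the penalty,

$$
\mathcal V_{\rm DC}(X)=\{(\phi^1(x_i)-\phi^2(x_i))_i:\ \phi^1,\phi^2\text{ convex},\ \|\phi^1\|+\|\phi^2\|\le1\}.
$$

**Theorem 4.** *Both parts of Theorem 3 hold for $\mathcal V_{\rm DC}(X)$, with the same covariates.*

## 5. Conclusion

An exact description of convexity on $n$ samples takes $n^{2-\Theta(1/d)}$ constraints for covariates with a bounded density on a cube. In the worst case it takes $\Theta(n^2)$ from dimension three onward.

These results concern the size of programs. Our constants are large, and we do not bound the iterations a solver needs on the new formulation. Three questions remain open: the exact exponent between $2-2/d$ and $2-1/d$, the worst case in the plane, and whether eliminating the slopes helps for random covariates.

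## Appendix: Derivations

### A.1 Proof of Theorem 1 and Corollary 1

**Lemma 1.** *Every solution of the system has $(\hat y,a)\in\mathcal K(X)$.*

*Proof.* It suffices to consider a pair with $\Delta=\|x_j-x_i\|_\infty\ge3$. Choose the orientation with $x_{j,1}-x_{i,1}=\Delta$ and the scale with $3R\le\Delta<6R$. Let $z_1$ be a multiple of $R$ in $[x_{i,1}+R,\,x_{i,1}+2R]$.

Round the point where the segment $[x_i,x_j]$ crosses $\{x_1=z_1\}$ to obtain $z'$, and round the slope of the segment to obtain $u$. Both endpoints have $\|\xi\|_\infty\le\frac12+\frac{5R}{2R}=3$. Hence $i\in I_p$ and $j\in J_p$ for this tube.

For each $l$, the term $\theta_j^{p,l}-\ell_i^{p,l}(x_j)$ occurs in some inequality (6). By (4), the term of any other tube $p'$ in that inequality is at most $2w^{p',l}$. Summing over $l$ gives

$$
\sum_l\big(\theta_j^{p,l}-\ell_i^{p,l}(x_j)\big)+m_p\ge0.
$$

By (5), $s_{ij}$ is at least the left side. ∎

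**Lemma 2.** *Every $(\hat y,a)\in\mathcal K(X)$ extends to a solution of the system.*

*Proof.* Let $f=\max_i\ell_i$. Different hubs share no auxiliary variables, so fix one hub. Let $g_0$ be a supporting affine function of $f$ at $z$. Put $\bar f=f-g_0\ge0$ and $\bar\ell_i=\ell_i-g_0$.

*A scale for the hub.* Let $q^*$ maximize $\bar f$ on the window $\{x_1=z_1,\ \|x'-z'\|_\infty\le5\}$. Let $g$ be a supporting affine function of $\bar f$ at $q^*$, with gradient $(g_1,g')$, and set $G=\|g'\|_1$. We have

$$
g(z)\le0\le g(q^*)=\bar f(q^*),\qquad g(q^*)-g(z)\le5G.
$$

So $\bar f\le5G$ on the window, and $g(z)\ge-5G$. For a tube $p$ with direction $u$, put $\sigma_p=g_1+\langle g',u\rangle$. Then

$$
\bar f\ge g\ge\tau\sigma_p-8G\qquad\text{on }A_p\cup B_p. \tag{7}
$$

Let $B_p^+=\{0\le\tau\le6R,\ \|\xi\|_\infty\le9/2\}$, the dilate of $B_p$ by $3/2$ about its center. For $i\in I_p$ and $y\in B_p^+$, the point $(1-t)x_i+ty$ lies in the window when

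$$
t=\frac{|\tau(x_i)|}{|\tau(x_i)|+\tau(y)}\ge\frac17.
$$

Since $\bar\ell_i\le\bar f$ with equality at $x_i$, we get $(1-t)\bar f(x_i)+t\bar\ell_i(y)\le5G$. For $y\in B_p$ we also have $(1-t)/t\ge1/2$. Therefore

$$
\bar\ell_i\le35G\ \text{ on }B_p^+,\qquad
\bar\ell_i\le35G-\tfrac12\bar f(x_i)\ \text{ on }B_p. \tag{8}
$$

Call $p$ *active* if $R|\sigma_p|<640G$. Choose $l^*$ with $|g'_{l^*}|\ge G/d$. Distinct tubes in an $l^*$-bucket satisfy $R|\sigma_p-\sigma_{p'}|\ge1280G$. So each $l^*$-bucket contains at most one active tube. Set $w^{p,l}$, $\theta_j^{p,l}$ and $\ell_i^{p,l}$ to zero unless $p$ is active and $l=l^*$.

*Active tubes.* Set $\alpha_p=g_0$, $w^{p,l^*}=140G$, and

$$
\theta_j^{p,l^*}=\min\{\bar f(x_j),35G\},\qquad
\ell_i^{p,l^*}=\begin{cases}\bar\ell_i&\text{if }\bar\ell_i>0\text{ somewhere on }B_p,\\0&\text{otherwise.}\end{cases}
$$

Suppose $\bar\ell_i(y_0)>0$ with $y_0\in B_p$. For any $y\in B_p$, the point $y_0+(y_0-y)/4$ lies in $B_p^+$. By (8), $\bar\ell_i(y)\ge-140G$. Thus (4) holds.

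We have $m_p=0$, $\theta_j^{p,l^*}\le\bar f(x_j)$, and $\bar\ell_i\le\ell_i^{p,l^*}$ on $B_p$. Thus (5) holds.

Both $0$ and $\bar\ell_i(x_j)$ are at most $\min\{\bar f(x_j),35G\}$. Hence every term in (6) is nonnegative.

*Inactive tubes.* Here (4) is trivial and $m_p\le280G$. There are two cases, each using (7) and (8).

- If $\sigma_p\ge0$, then $\bar f(x_j)\ge632G$ for $j\in J_p$, while $\bar\ell_i\le35G$ on $B_p$.
- If $\sigma_p<0$, then $\bar f(x_i)\ge632G$ for $i\in I_p$. So $\bar\ell_i\le-281G$ on $B_p$, while $\bar f(x_j)\ge0$.

In both cases $\alpha_p=g_0+\min_{j\in J_p}\bar f(x_j)-280G$ satisfies (5). ∎

*Proof of Theorem 1.* Lemmas 1 and 2 give exactness. At scale $R$ there are $O(n/R)$ hubs, $O(nR^{d-2})$ tubes and $O(nR^{d-3})$ buckets.

Each tube end has volume $O(R)$, so it contains $O(R)$ random covariates in expectation. By Chernoff's inequality and a union bound, two events hold together with probability at least $1-1/n$. Every end at scale $R$ contains at most $N_R=C(R+\log n)$ points, and Step 1 keeps $O(n\log n)$ pairs. The total count is then

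$$
O\Big(n\log n+\sum_R\big(nR^{d-2}N_R+nR^{d-3}N_R^2\big)\Big)=O(nM^{d-1})=O(n^{2-1/d}).
$$

In the deterministic case, each end is covered by $O(R)$ unit cubes. Take $N_R=C\nu R$, and note that Step 1 keeps $O(\nu n)$ pairs. ∎

*Proof of Corollary 1.* Computing each $m_p$ takes $O(R)$ operations, after which each row of (4) and (5) takes $O(1)$. In (6), the sum of the $\theta$ terms depends only on $b'$. The remaining terms form the product of an $N\times(d+1)|\beta|$ matrix of variables with a fixed $(d+1)|\beta|\times N$ matrix. Both dimensions are $O(N_R)$. The total cost is

$$
O\Big(n^{2-1/d}+\sum_RnR^{d-3}N_R^\omega\Big)=O(n^{2-(3-\omega)/d}).
$$

With one factor fixed, a bilinear algorithm is a linear circuit. Reversing the circuit applies the transpose at the same order of cost. ∎

### A.2 Rectangles

Let $s_e$ be finitely many affine functions that are nonnegative on $Q$, each vanishing somewhere on $Q$. Fix finitely many *test points* $q\in Q$. A *rectangle* is a product $E\times F$ of indices and test points such that $s_e(q)>0$ for all $e\in E$ and $q\in F$.

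**Lemma 3.** *Suppose a probability distribution on the pairs with $s_e(q)>0$ gives every rectangle mass at most $\rho$. Then linear formulations of $Q$ have size at least $1/\rho$, and conic formulations have size at least $1/(4\rho)$.*

*Proof.* In (3), choose a feasible lift $\zeta_q$ of each test point. Choose $\zeta_e$ in the relative interior of the set of feasible points where $s_e\circ\pi=0$. Let $F_{e,k}$ be the smallest face of $\mathcal L_k$ containing $\varphi_k(\zeta_e)$. Then

$$
s_e(q)=0\iff\varphi_k(\zeta_q)\in F_{e,k}\text{ for all }k,
$$

because each side holds exactly when $\zeta_e+t(\zeta_e-\zeta_q)$ is feasible for small $t>0$. Hence the sets $U_k=\{(e,q):\varphi_k(\zeta_q)\notin F_{e,k}\}$ cover exactly the positive pairs.

If $\mathcal L_k$ is a half-line, $U_k$ is a rectangle and has mass at most $\rho$.

If $\mathcal L_k$ is a second-order cone, its proper faces are $\{0\}$ and the boundary rays. Color each relevant boundary ray red independently with probability $1/2$. Take the indices $e$ for which $F_{e,k}$ is $\{0\}$ or red. Take the test points for which $\varphi_k(\zeta_q)$ is nonzero and on no red ray. Their product is a rectangle, and it contains each pair of $U_k$ with probability at least $1/4$. So $U_k$ has mass at most $4\rho$. ∎

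### A.3 Proof of Theorem 2

Almost surely, no two of the vectors $x_j-x_i$ with $i<j$ are parallel. For $e=(i,j)$ with $i<j$, let $S_e$ be the unit sphere of $(x_j-x_i)^\perp$, with its intersections with the other such spheres removed. Since $d\ge3$, only a null set is removed. Let $\mu_e$ be the uniform probability measure on $S_e$.

If an affine function $h$ vanishes at no covariate, the values and gradients of $h^+$ give a point of $\mathcal K(X)$. At this point, $s_{ij}>0$ exactly when $h$ *cuts* $(i,j)$, meaning that $h(x_i)$ and $h(x_j)$ have opposite signs. Fix one such test point for each sign pattern.

Draw $e=(i,j)$ uniformly and then $v\sim\mu_e$. The hyperplane $\langle v,x\rangle=\psi(v)$, where $\psi(v)=\langle v,x_i\rangle$, contains $x_i$, $x_j$ and no other covariate. Tilt it slightly so that $x_i$ is negative and $x_j$ is positive. The resulting sign pattern, paired with $e$, defines our distribution.

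Given a rectangle, view its index set $E$ as a graph. For $e\in E$, let $\Gamma_e\subset S_e$ be the set of $v$ whose pattern cuts every edge of $E$. Define

$$
\Gamma=\bigcup_{e\in E}\Gamma_e,\qquad \mu=\sum_{e\in E}\mu_e|_{\Gamma_e},\qquad W=\mu(\Gamma).
$$

The rectangle has mass at most $W/\binom n2$. By Lemma 3, it suffices to show that, with probability at least $1-1/n$, every graph has

$$
W<W_0:=C_0n^{2/d}\log^3n.
$$

Suppose that some graph has $W\ge W_0$. Put $\kappa=\lceil C_1\log^3n\rceil$ and $\eta=16\kappa/W$. We choose $C_1$ large and then $C_0$ large. In particular, $\eta\le1$.

**Step 1: components give convex cones.** The graph is bipartite, since some pattern cuts all its edges. Ignore isolated vertices. In each connected component $b$, orient the edges from one vertex class to the other. Let $\delta_e$ be the resulting edge vectors, and put

$$
K_b=\{v:\langle v,\delta_e\rangle\ge0\text{ for all }e\in b\},\qquad\Gamma_b=\bigcup_{e\in b}\Gamma_e.
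$$

A function that cuts every edge is positive on one class of $b$ and negative on the other. Letting the tilt tend to zero gives

$$
\Gamma\subset K_b\cup(-K_b),\qquad \Gamma_b\subset\partial K_b\cup(-\partial K_b). \tag{9}
$$

It also shows that, for $v\in\Gamma$, the hyperplane $\langle v,x\rangle=\psi(v)$ meets the segment of every edge of $E$.

If $\mathcal E$ is a centered ellipsoid with semiaxes $\rho_1\ge\dots\ge\rho_d$, then

$$
\mu(\Gamma_b\cap\mathcal E)\le C\rho_1\cdots\rho_{d-1}. \tag{10}
$$

Indeed, the left side is proportional to the $(d-1)$-volume of $\{tv:v\in\Gamma_b\cap\mathcal E,\ 0\le t\le1\}$. This set lies in the boundaries of the convex bodies $\mathcal E\cap K_b$ and $\mathcal E\cap(-K_b)$. Each has surface area at most that of $\mathcal E$.

**Step 2: many components are crowded.** Let $\gamma$ be a uniformly random great circle. It meets each $S_e$ in a uniformly distributed antipodal pair, so

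$$
\mathbb E\,|\gamma\cap A|=2\mu(A)\qquad\text{for measurable }A\subset\Gamma. \tag{11}
$$

By (9), almost surely $\gamma$ contains at most four points of each $\Gamma_b$. There are at most $n/2$ components, so $W\le n$ and $\eta\ge1/n$.

Call $v\in\gamma\cap\Gamma$ *crowded* if each of the two arcs of length $\eta$ starting at $v$ contains at least $\kappa$ other points of $\Gamma$. Divide $\gamma$ into at most $8/\eta$ arcs of length at most $\eta$. In each arc, all points except the first and last $\kappa$ are crowded. Hence at most $16\kappa/\eta=W$ points are uncrowded.

Let $q_b\le4$ be the expected number of crowded points in $\Gamma_b$. By (11), $\sum_bq_b\ge W$. Sorting the $q_b$ and comparing with the harmonic series, we find an integer $k$ and $k$ components with

$$
q_b\ge q:=\frac{W}{2k\log n}.
$$

Since $q\le4$, we have $k\ge W_0/(8\log n)$. Choose one edge in each of these components, and call its vector $\delta_b$. The chosen edges are vertex-disjoint. Define the band

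$$
T_b=\{v:|\langle v,\delta_b\rangle|\le\eta\|\delta_b\|_2\}.
$$

We claim that every crowded $v\in\Gamma_b$ has at least $\kappa$ points of $\gamma\cap\Gamma\cap T_b$ within distance $\eta$. Say $v\in\Gamma_e\cap K_b$, the case $v\in-K_b$ being symmetric. On one of the two arcs starting at $v$, the functional $\langle\cdot,\delta_e\rangle$ is negative. By (9), each $v'\in\Gamma$ on that arc lies in $-K_b$. Thus

$$
\langle v,\delta_b\rangle\ge0\ge\langle v',\delta_b\rangle,\qquad\|v-v'\|_2\le\eta,
$$

which gives $v'\in T_b$.

**Step 3: a small net spans every band.** We use the ε-net theorem (Haussler and Welzl, 1987). For a probability measure, a family of sets of VC dimension $D$, and $\varepsilon\le1/2$, it gives $O(D\varepsilon^{-1}\log(1/\varepsilon))$ points meeting every set of measure greater than $\varepsilon$.

Apply it on $\Gamma$ to the measure $\mu/W$ and to the sets of the form "band minus centered ellipsoid". These are defined by two quadratic inequalities, so their VC dimension is bounded in terms of $d$. Take

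$$
\varepsilon=\frac{\kappa q}{16W}=\frac{\kappa}{32k\log n}.
$$

We obtain a net $\mathcal N\subset\Gamma$ with $|\mathcal N|\le Ck\log^2n/\kappa$.

For each chosen component, let $Z_b$ be the convex hull of $\pm(\mathcal N\cap T_b)$ and the centered ball of radius $\eta$. John's theorem gives a centered ellipsoid with $Z_b\subset\mathcal E_b\subset\sqrt d\,Z_b$. The set $T_b\setminus\mathcal E_b$ contains no net point, so

$$
\mu(T_b\setminus\mathcal E_b)\le\kappa q/16.
$$

Suppose a crowded point of $\Gamma_b$ lies outside $2\mathcal E_b$. Since $\mathcal E_b$ contains the ball of radius $\eta$, Step 2 gives $\kappa$ points of $\gamma\cap\Gamma$ in $T_b\setminus\mathcal E_b$. By (11) and Markov's inequality, this has probability at most $q/8$. The expected number of such crowded points is therefore at most $q/2$.

It follows that $2\mu(\Gamma_b\cap2\mathcal E_b)\ge q/2$. By (10), the semiaxes of $\mathcal E_b$ satisfy

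$$
\rho_1\cdots\rho_{d-1}\ge cq. \tag{12}
$$

**Step 4: the net confines the chosen edges.** Round the coordinates of $(v,\psi(v))$, for $v\in\mathcal N$, to multiples of $1/n$. Call the resulting family $\mathcal H$. For $\delta\in[-1,1]^d$, define

$$
P_{\mathcal H}(\delta)=\Big\{x\in[0,1]^d:\ |\langle\tilde v,x\rangle-\tilde\psi|\le|\langle\tilde v,\delta\rangle|+\frac{3d}n\ \text{ for all }(\tilde v,\tilde\psi)\in\mathcal H\Big\}.
$$

Each unrounded hyperplane meets every edge segment. So the tail of the chosen edge of $b$ lies in $P_{\mathcal H}(\delta_b)$.

Let $x,x'\in P_{\mathcal H}(\delta_b)$. Since $\eta\ge1/n$, we have $|\langle v,x-x'\rangle|\le C\eta$ for every $v\in\mathcal N\cap T_b$. The same bound holds when $\|v\|_2\le\eta$. It therefore holds on $Z_b$ and, with a larger constant, on $\mathcal E_b$.

Thus $P_{\mathcal H}(\delta_b)$ has width at most $C\eta/\rho_l$ along the $l$-th axis of $\mathcal E_b$, and width at most $\sqrt d$ along the last. By (12),

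$$
\operatorname{vol}P_{\mathcal H}(\delta_b)\le\frac{C\eta^{d-1}}q\le\frac{C\kappa^{d-1}k\log n}{W^d}\le V_k:=\frac{k}{\mathrm e^22^d\Lambda^2n^2},
$$

where the last inequality holds for large $C_0$.

**Step 5: a union bound.** Fix $k$ and a rounded family $\mathcal H$ before drawing the sample. Call an ordered pair $(i,j)$ *confined* if $x_i\in P_{\mathcal H}(x_j-x_i)$ and this set has volume at most $V_k$. Integrating first over $x_i$ and then over $\delta=x_j-x_i$, the probability of this event is at most

$$
2^d\Lambda^2V_k=\frac{k}{\mathrm e^2n^2}.
$$

Vertex-disjoint pairs are independent. The probability that $k$ vertex-disjoint confined pairs exist is therefore at most

$$
\frac{n^{2k}}{k!}\Big(\frac{k}{\mathrm e^2n^2}\Big)^k\le\mathrm e^{-k}.
$$

The number of rounded families with at most $Ck\log^2n/\kappa$ members is at most $\exp(Ck\log^3n/\kappa)$. This is at most $\mathrm e^{k/2}$ when $C_1$ is large.

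Steps 1–4 show that a graph with $W\ge W_0$ produces such a family and $k$ vertex-disjoint confined pairs. Hence such a graph exists with probability at most

$$
\sum_{k\ge W_0/(8\log n)}\mathrm e^{-k/2}\le\frac1n.\qquad∎
$$

### A.4 Proof of Theorems 3 and 4

Embedding $\mathbb R^3$ as a coordinate subspace of $\mathbb R^d$ does not change $\mathcal V$, $\mathcal V_1$ or $\mathcal V_{\rm DC}$. Also, $\mathcal V$ is a projection of $\mathcal K$. So it suffices to treat these three sets for $d=3$.

**Covariates and inequalities.** Write points as $(t,w)\in\mathbb R\times\mathbb R^2$. Let $u_i$ be the unit vector at angle $2\pi i/m$. For $i,j\in[m]$, take:

- the axis point $p_j=(j,0)$;
- the three vertices $(0,u_i)$, $(1,u_i)$, $(0,2u_i)$ of a triangle;
- the centroid $o_i$ of that triangle.

With $\epsilon=1/(6m)$, define

$$
J_{ij}(f)=\epsilon f(p_j)+\big(\tfrac13+(j-2)\epsilon\big)f(0,u_i)+\big(\tfrac13-j\epsilon\big)f(1,u_i)+\big(\tfrac13+\epsilon\big)f(0,2u_i)-f(o_i).
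$$

The four weights are positive, sum to one, and have barycenter $o_i$. So $J_{ij}(f)\ge0$ for convex $f$.

**Test functions.** For $k\in[m]$ and $b\in\{0,1\}^m$, let $h_k(t)=t-k+\frac12$ and

$$
f_{k,b}(t,w)=\max\Big\{h_k(t)^+,\ \max_i\big(b_ih_k(t)+m^3\langle u_i,w\rangle\big)\Big\}.
$$

On the axis, $f_{k,b}=h_k^+$. On triangle $i$, the affine function with index $i$ attains the maximum. This holds because $|h_k|\le m$ there and $1-\langle u_i,u_{i'}\rangle\ge8/m^2$ for $i'\ne i$. Since $J_{ij}$ vanishes on affine functions,

$$
J_{ij}(f_{k,b})=\epsilon\big(h_k(j)^+-b_ih_k(j)\big). \tag{13}
$$

This is positive exactly when $j\ge k$ and $b_i=0$, or $j<k$ and $b_i=1$.

**Rectangles are small.** Draw $(i,j)$ uniformly from $[m]^2$. Set $k=j$ and $b_i=0$, and choose the other bits independently and uniformly. The resulting entry of (13) is positive.

Consider a rectangle whose index set $E$ has $a$ distinct first coordinates. Suppose the draw lies in it. Since $b_i=0$ and $k=j$, every $(i,j')\in E$ has $j'\ge j$. So $j$ is the smallest second coordinate paired with $i$, which leaves at most $a$ choices of $(i,j)$. For each of the other $a-1$ first coordinates $i'$, positivity of (13) prescribes the bit $b_{i'}$. The rectangle therefore has mass at most

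$$
\frac{a\,2^{-(a-1)}}{m^2}\le\frac1{m^2}. \tag{14}
$$

**Including the penalty.** Divide these $5m$ points by $8m$, so that they lie in $[-1/8,1/8]^3$, and let $J_{ij}$ act on the rescaled points. Add the twelve points $\pm e_l$ and $\pm e_l/2$, where $e_l$ are the coordinate vectors. Add arbitrary further points to reach $n$. Define

$$
\Psi(f)=\sum_{l=1}^3\big(f(e_l)-f(e_l/2)+f(-e_l)-f(-e_l/2)\big),
$$

$$
F_{k,b}(x)=\frac13\max\Big\{\frac{f_{k,b}(8mx)}{100m^4},\ \|x\|_\infty-\frac14\Big\}.
$$

The function $F_{k,b}$ is convex, and its partial derivatives are bounded in absolute value by $1/3$. Its values therefore belong to all three sets.

The first entry of the maximum is attained on $[-1/8,1/8]^3$, and the second at the twelve added points. Hence $\Psi(F_{k,b})=1$, and $J_{ij}(F_{k,b})$ equals (13) divided by $300m^4$. Its positive values lie in $[n^{-6},1]$.

For $\mathcal V$ and $\mathcal V_1$, use the inequalities $s_e=J_{ij}$. For $\mathcal V_{\rm DC}$, use $s_e=J_{ij}+1-\Psi$, which has the same values at the test points. To see that it is valid, note that convex $\phi$ satisfy $0\le\Psi(\phi)\le\|\phi\|$ and $0\le J_{ij}(\phi)\le\|\phi\|$. Thus

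$$
s_e(\phi^1-\phi^2)\ge-\|\phi^2\|+1-\|\phi^1\|\ge0.
$$

Each $s_e$ vanishes at a test point, namely one with $k=j$ and $b_i=1$. Lemma 3 and (14) now prove the first part for all three sets.

**Approximate formulations.** Let $Q$ be as in the second part, with a linear formulation of size $r$. We may assume $r+1\le n^2$. The linear part of $s_e$ has coefficient $\ell_1$ norm at most $14$, so $s_e+14n^{-18}\ge0$ on $Q$. By Farkas' lemma, at the test points $q$,

$$
s_e(q)+14n^{-18}=\sum_{t=0}^r\alpha_t(e)\beta_t(q),\qquad\alpha_t,\beta_t\ge0,
$$

where $\beta_0=1$ and the other $\beta_t$ are the slacks at a fixed lift of $q$.

The left side is at most $2$. After dropping terms that vanish identically, rescale each term so that both of its factors are at most $\sqrt2$. Consider the sets

$$
\{e:\alpha_t(e)\ge n^{-8}/\sqrt2\}\times\{q:\beta_t(q)\ge n^{-8}/\sqrt2\}.
$$

Each is a rectangle, because $n^{-16}/2>14n^{-18}$. If $s_e(q)>0$, then some term is at least $n^{-6}/(r+1)\ge n^{-8}$, so $(e,q)$ belongs to one of these rectangles. By (14), $r+1\ge m^2$. ∎
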